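\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\AP}{\mathrm{AP}^2(\Omega;\mathbb R^d)}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title[$\theta$-Almost Periodic Solutions: a Short Proof]{$\theta$-Almost Periodic Solutions of Semilinear Equations with Additive Fractional Noise: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a semilinear equation in $\R^d$ with almost periodic coefficients, an exponentially stable linear part, a nonlinearity with small enough Lipschitz constant, and additive fractional noise of Hurst index greater than $1/2$. Marie and Raynaud de Fitte proved that it has a unique solution which is $\theta$-almost periodic in square mean, where $\theta$ is the Wiener shift. We give a short, self-contained proof of their theorem. After a change of variable, it follows from one linear estimate and from the fact that a continuous function of two almost periodic functions is almost periodic.
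\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
A stable differential equation usually passes the almost periodicity of its coefficients on to its bounded solution. In the presence of noise, one has to say in which sense. Almost periodicity in distribution has long been studied, see Da Prato and Tudor \cite{DT95} and Cheban and Liu \cite{CL17} for It\^o equations, and Zhang et al.~\cite{ZLY24} for fractional noise. Almost periodicity in square mean already fails for the Ornstein--Uhlenbeck process, see Mellah and Raynaud de Fitte \cite{MR12}. The remedy proposed by Zhang and Zheng \cite{ZZ19} and Raynaud de Fitte \cite{RF20}, called $\theta$-almost periodicity, is to shift the noise together with the time.

This note is about the equation
\begin{equation}\label{main}
dX(t) = (AX(t) + b(t,X(t)))dt + \sigma(t)dB(t)\ ;\ t\in\R.
\end{equation}
Here $B$ is a two-sided fractional Brownian motion (fBm) in $\R^d$ with Hurst index $H\in\,]1/2,1[$, the matrix $A$ is exponentially stable, $b$ is Lipschitz in space with linear growth, and $b$ and $\sigma$ are almost periodic in time (Assumption \ref{hyp}). Marie and Raynaud de Fitte \cite[Theorem 3.3]{MR20} showed that the integral operator $\Gamma$ attached to (\ref{main}) preserves $\theta$-almost periodicity in square mean. Under a contraction condition, they deduced that (\ref{main}) has exactly one solution with this property. Their proof starts from uniform integrability and tightness, obtained from the theory of \cite{RF20}, and splits the probability space according to whether the process lies in a large compact set. It then bounds three integrals to get almost periods, and three more to get the continuity of the translations.

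The proof below needs no tightness, no uniform integrability and no splitting. It works with the $\LL$-valued function $\widehat X(t) = X(t)\circ\theta_{-t}$. The nonlinearity is then handled by dominated convergence for a \emph{single} random variable, and one inequality, (\ref{key}), gives the almost periods, the continuity of the translations and the periodic case.

The ingredients have precedents. Raynaud de Fitte \cite[Remark 3.7]{RF20} observed that $\theta$-almost periodicity in probability is ordinary almost periodicity of a shifted process, and Lemma \ref{pullback} is the square mean form of this observation. See also Wang \cite{W14} for a related pathwise notion. Regarding $b$ as a curve in a space of functions, and treating in turn a superposition, a convolution and a contraction, are standard in the deterministic theory (see Fink \cite{F74} and Levitan and Zhikov \cite{LZ82}). The contribution of this note is to apply the change of variable to the operator $\Gamma$ itself, after which that deterministic scheme is enough.

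Section \ref{prelim} contains the definitions and proves every fact about almost periodicity that is used. Section \ref{solutions} proves the theorem and its periodic counterpart. The statistical application given in \cite{MR20} is not revisited.

\medskip\noindent
\textbf{Notations and basic properties:}
\begin{enumerate}
\item $\Omega$ is the space of continuous paths $\omega:\R\to\R^d$ with $\omega(0)=0$, with the topology of locally uniform convergence and its Borel $\sigma$-algebra. Under $\mathbb P$, the coordinates of $B(t,\omega):=\omega(t)$ are independent fBms of index $H$. Since $B$ has stationary increments, the Wiener shift $\theta_t\omega:=\omega(t+\cdot)-\omega(t)$ preserves $\mathbb P$.
\item The norm of $\LL:=\LL(\Omega;\R^d)$ is $\|.\|_2$. A \emph{process} is a Borel map $X:\R\to\LL$, so that modifications are identified. It is \emph{uniformly bounded} if $\|X\|_\infty:=\sup_t\|X(t)\|_2<\infty$.
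\item The operators $U_t\xi:=\xi\circ\theta_t$ form a group of linear isometries of $\LL$, and $(t,\xi)\mapsto U_t\xi$ is continuous. Indeed, $t\mapsto U_t\xi$ is continuous by dominated convergence when $\xi$ is a bounded continuous function on $\Omega$, and such functions are dense in $\LL$.
\end{enumerate}

\section{Preliminaries}\label{prelim}

\subsection{Almost periodic functions and processes}
In this subsection, $E$, $F$ and $G$ are complete metric spaces, with distances written $\mathrm d$, and $E\times F$ carries the maximum distance. For $f:\R\to E$, put
\[
\rho_f(\tau):=\sup_{t\in\R}\mathrm d(f(t+\tau),f(t))\ ;\ \tau\in\R.
\]
The function $\rho_f$ is even and subadditive.

\begin{definition}
A subset of $\R$ is \emph{relatively dense} if it meets every closed interval of some fixed length. A real $\tau$ is an \emph{$\varepsilon$-almost period} of $f$ if $\rho_f(\tau)\leqslant\varepsilon$. The function $f$ is \emph{almost periodic} if it is continuous and its $\varepsilon$-almost periods are relatively dense for each $\varepsilon>0$.
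\end{definition}

The next proposition and its proof are classical, and go back to Bohr and Bochner (see \cite[Chapter 1]{LZ82}).

\begin{proposition}\label{bohr}
Let $f:\R\to E$ and $g:\R\to F$ be almost periodic.
\begin{enumerate}
\item The range of $f$ is relatively compact, and $\rho_f(h)\to0$ as $h\to0$.
\item The pair $(f,g)$ is almost periodic, and so is $\Phi(f,g)$ for every continuous map $\Phi:E\times F\to G$.
\end{enumerate}
Moreover, a uniform limit of almost periodic functions is almost periodic.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. By relative density, there is $l>0$ such that to each $t\in\R$ one can assign $s_t\in[0,l]$ with $\rho_f(t-s_t)\leqslant\varepsilon$.

(1) The range of $f$ lies within $\varepsilon$ of the compact set $f([0,l])$, and
\[
\rho_f(h)\leqslant 2\varepsilon+\sup_{s\in[0,l]}\mathrm d(f(s+h),f(s)).
\]
Both claims follow, as $\varepsilon$ is arbitrary.

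(2) By (1), $[0,l]$ can be cut into finitely many intervals on each of which $\rho_f(s-s')\leqslant\varepsilon$. Sorting the reals $t$ by the interval containing $s_t$ gives a finite partition of $\R$ such that $\rho_f(t-t')\leqslant3\varepsilon$ for $t,t'$ in the same class. Intersect it with such a partition for $g$, and pick a point $t_i$ in each resulting class. For every $t$, one of the numbers $t-t_i$ is a $3\varepsilon$-almost period of $(f,g)$, and it lies within $\max_i|t_i|$ of $t$. So $(f,g)$ is almost periodic. The same holds for $\Phi(f,g)$, because $\Phi$ is uniformly continuous on the compact closure of the range of $(f,g)$.

The last assertion follows from $\rho_u\leqslant\rho_v+2\sup_t\mathrm d(u(t),v(t))$, valid for all $u,v:\R\to E$.
\end{proof}

\begin{definition}[\cite{MR20,RF20}]
The \emph{translates} of a process $X$ are given by
\[
\mathfrak T_\tau X(t):=X(t+\tau,\theta_{-\tau}\,\cdot)=U_{-\tau}X(t+\tau).
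\]
The process is \emph{$\theta$-almost periodic in square mean} if $(t,\tau)\mapsto\mathfrak T_\tau X(t)$ is continuous from $\R^2$ into $\LL$ and $\{\tau:\|\mathfrak T_\tau X-X\|_\infty\leqslant\varepsilon\}$ is relatively dense for each $\varepsilon>0$. The uniformly bounded processes with this property form the space $\AP$. A process is \emph{$\theta$-$\tau$-periodic} if $\mathfrak T_\tau X=X$.
\end{definition}

\begin{lemma}\label{pullback}
For a process $X$, put $\widehat X(t):=U_{-t}X(t)$. Then $\|\mathfrak T_\tau X-X\|_\infty=\rho_{\widehat X}(\tau)$, and $X\in\AP$ if and only if $\widehat X:\R\to\LL$ is almost periodic. The space $\AP$ is complete for $\|.\|_\infty$.
\end{lemma}

\begin{proof}
We have $\mathfrak T_\tau X(t)=U_t\widehat X(t+\tau)$ and $X(t)=U_t\widehat X(t)$. This gives the equality, and shows that $(t,\tau)\mapsto\mathfrak T_\tau X(t)$ is continuous exactly when $\widehat X$ is. By Proposition \ref{bohr}, the almost periodic functions from $\R$ into $\LL$ are bounded and form a complete space. Thus $X\mapsto\widehat X$ is an isometry from $\AP$ onto that space.
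\end{proof}

\subsection{Wiener integral with respect to the fBm}
For a compactly supported step function $h:\R\to\mathcal M_d(\R)$, the integral $\int h\,dB$ is a finite combination of increments of $B$. The covariance of the fBm gives
\[
\left\|\int h\,dB\right\|_2^2=H(2H-1)\iint\mathrm{tr}(h(u)h(v)^{\top})|u-v|^{2H-2}dudv,
\]
hence
\begin{equation}\label{wiener}
\left\|\int h\,dB\right\|_2^2\leqslant d\iint\|h(u)\|_{\op}\|h(v)\|_{\op}|u-v|^{2H-2}dudv.
\end{equation}
Also, since $U_{-t}(B(t+v)-B(t+u))=B(v)-B(u)$,
\begin{equation}\label{shift}
U_{-t}\int h(s)dB(s)=\int h(t+s)dB(s).
\end{equation}
Step functions are dense in the space of Borel functions for which the right-hand side of (\ref{wiener}) is finite, normed by the square root of that quantity (Pipiras and Taqqu \cite[Section 4]{PT00}). The Wiener integral is the continuous extension to this space, and it still satisfies (\ref{wiener}) and (\ref{shift}).

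\section{Almost periodic and periodic solutions}\label{solutions}
Put $S(t):=\exp(At)$. The functions $b:\R\times\R^d\to\R^d$ and $\sigma:\R\to\mathcal M_d(\R)$ are continuous, and the hypotheses are as follows.

\begin{assumption}\label{hyp}
There are constants $\mathfrak c_S,\mathfrak m_S,\mathfrak c_b,\mathfrak m_b>0$ such that:
\begin{enumerate}
\item $\|S(t)\|_{\op}\leqslant\mathfrak c_Se^{-\mathfrak m_St}$ for $t\geqslant0$.
\item $\|b(t,x)-b(t,y)\|\leqslant\mathfrak c_b\|x-y\|$ and $\|b(t,x)\|\leqslant\mathfrak m_b(1+\|x\|)$ for all $t,x,y$.
\item $\sigma$ is almost periodic and, for each compact $K\subset\R^d$, the map $t\mapsto b(t,.)_{|K}$ is almost periodic for the uniform norm on $K$.
\end{enumerate}
\end{assumption}

By (\ref{wiener}), every bounded continuous $h:\R\to\mathcal M_d(\R)$ satisfies
\begin{equation}\label{conv}
\left\|\int_{-\infty}^tS(t-s)h(s)dB(s)\right\|_2\leqslant\mathfrak c\sup_{s\in\R}\|h(s)\|_{\op},
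\end{equation}
where
\[
\mathfrak c^2:=d\,\mathfrak c_S^2\int_0^\infty\!\!\int_0^\infty e^{-\mathfrak m_S(u+v)}|u-v|^{2H-2}dudv
=\frac{d\,\mathfrak c_S^2}{\mathfrak m_S}\int_0^\infty e^{-\mathfrak m_Sr}r^{2H-2}dr<\infty.
\]
Since $\sigma$ is bounded, we may set, for every uniformly bounded process $X$,
\[
\Gamma X(t):=\int_{-\infty}^tS(t-s)b(s,X(s))ds+\int_{-\infty}^tS(t-s)\sigma(s)dB(s).
\]
The first term is a Bochner integral in $\LL$. By Fubini's theorem, it is the pathwise integral when $X$ has continuous paths. As in \cite{MR20}, $X$ is a \emph{solution} to Equation (\ref{main}) if $\Gamma X=X$.

\begin{theorem}\label{thm}
Let Assumption \ref{hyp} hold. For every $X\in\AP$, the process $\Gamma X$ belongs to $\AP$ and has a modification with continuous paths. If in addition
\[
\frac{\mathfrak c_S\mathfrak c_b}{\mathfrak m_S}<1,
\]
then Equation (\ref{main}) has exactly one uniformly bounded solution. This solution is $\theta$-almost periodic in square mean and has a modification with continuous paths.
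\end{theorem}

\begin{proof}
Let $X\in\AP$. By Lemma \ref{pullback}, $\widehat X$ is almost periodic.

\medskip\noindent
\emph{Step 1. The function $g(t):=b(t,\widehat X(t))$ is almost periodic in $\LL$.}
Let $\mathcal L$ be the set of $\mathfrak c_b$-Lipschitz maps $\varphi:\R^d\to\R^d$ with $\|\varphi(x)\|\leqslant\mathfrak m_b(1+\|x\|)$. Both constraints pass to pointwise limits, so $\mathcal L$ is complete for the distance
\[
\mathrm d(\varphi,\psi):=\sup_{x\in\R^d}\frac{\|\varphi(x)-\psi(x)\|}{(1+\|x\|)^2}
\leqslant\sup_{\|x\|\leqslant R}\|\varphi(x)-\psi(x)\|+\frac{2\mathfrak m_b}{1+R}.
\]
As $R>0$ is arbitrary, Assumption \ref{hyp}.(3) makes $t\mapsto b(t,.)$ almost periodic in $\mathcal L$. The evaluation map $\Phi(\varphi,\xi):=\varphi(\xi)$ is continuous from $\mathcal L\times\LL$ into $\LL$. Indeed, if $(\varphi_n,\xi_n)\to(\varphi,\xi)$, then
\[
\|\varphi_n(\xi_n)-\varphi(\xi)\|_2\leqslant\mathfrak c_b\|\xi_n-\xi\|_2+\|\varphi_n(\xi)-\varphi(\xi)\|_2\longrightarrow0,
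\]
because $\varphi_n(\xi)-\varphi(\xi)$ tends to $0$ pointwise and is dominated by $2\mathfrak m_b(1+\|\xi\|)$. Now apply Proposition \ref{bohr}.(2) to $g(t)=\Phi(b(t,.),\widehat X(t))$.

\medskip\noindent
\emph{Step 2. The process $\Gamma X$ belongs to $\AP$.}
Since $b$ is deterministic, $b(s,X(s))=U_sg(s)$. Apply $U_{-t}$ to $\Gamma X(t)$, replace $s$ by $t+s$ in the first integral, and use (\ref{shift}) in the second:
\[
\widehat{\Gamma X}(t)=\int_{-\infty}^0S(-s)U_s\,g(t+s)ds+\int_{-\infty}^0S(-s)\sigma(t+s)dB(s).
\]
The right-hand side is a fixed linear function of $(g(t+\cdot),\sigma(t+\cdot))$. Since each $U_s$ is an isometry, Assumption \ref{hyp}.(1) and (\ref{conv}) give
\begin{equation}\label{key}
\rho_{\widehat{\Gamma X}}(\tau)\leqslant\frac{\mathfrak c_S}{\mathfrak m_S}\rho_g(\tau)+\mathfrak c\,\rho_\sigma(\tau)\ ;\ \forall\tau\in\R.
\end{equation}
By Proposition \ref{bohr} for the pair $(g,\sigma)$, this bound tends to $0$ with $\tau$, and it is below any given $\varepsilon>0$ on a relatively dense set. So $\widehat{\Gamma X}$ is almost periodic, and Lemma \ref{pullback} applies.

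\medskip\noindent
\emph{Step 3. Continuity of the paths.}
The process $V(t):=S(-t)\Gamma X(t)$ has increments
\[
V(t)-V(s)=\int_s^tS(-u)b(u,X(u))du+\int_s^tS(-u)\sigma(u)dB(u).
\]
By (\ref{wiener}), $\|V(t)-V(s)\|_2^2=O(|t-s|^{2H})$ on each compact interval. As $2H>1$, Kolmogorov's criterion gives a continuous modification of $V$, hence of $\Gamma X$.

\medskip\noindent
\emph{Step 4. The fixed point.}
For uniformly bounded processes $Y$ and $Z$, the Wiener integrals in $\Gamma Y-\Gamma Z$ cancel, so
\[
\|\Gamma Y-\Gamma Z\|_\infty\leqslant\int_0^\infty\mathfrak c_Se^{-\mathfrak m_Su}\,\mathfrak c_b\|Y-Z\|_\infty\,du
=\frac{\mathfrak c_S\mathfrak c_b}{\mathfrak m_S}\|Y-Z\|_\infty.
\]
If this constant is less than $1$, there is at most one uniformly bounded solution, and Banach's fixed point theorem provides one in the complete space $\AP$. Step 3 applies to it.
\end{proof}

\begin{remark}
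Theorem \ref{thm} contains \cite[Theorem 3.3]{MR20}, whether the continuity of processes is understood there in square mean or pathwise. Assumption 3.1 of \cite{MR20} also asks that $S(t-\cdot)\sigma\mathbf 1_{]-\infty,t]}$ be an admissible Wiener integrand. This is automatic, because $\sigma$ is bounded and $\mathfrak c<\infty$.
\end{remark}

The periodic case \cite[Proposition 3.6]{MR20} also follows from Inequality (\ref{key}).

\begin{proposition}
Suppose that Assumption \ref{hyp}.(1,2) holds with $\mathfrak c_S\mathfrak c_b<\mathfrak m_S$, and that $\sigma$ and all the functions $b(.,x)$ have a common period $\tau>0$. Then the conclusions of Theorem \ref{thm} hold, and the solution is $\theta$-$\tau$-periodic.
\end{proposition}

\begin{proof}
Continuity and periodicity imply Assumption \ref{hyp}.(3), so Theorem \ref{thm} applies. If $X\in\AP$ is $\theta$-$\tau$-periodic, then $\widehat X$ is $\tau$-periodic by Lemma \ref{pullback}. Hence $\rho_g(\tau)=\rho_\sigma(\tau)=0$, and $\Gamma X$ is $\theta$-$\tau$-periodic by (\ref{key}). The iterates $\Gamma^n0$ are therefore $\theta$-$\tau$-periodic, and so is their uniform limit, which is the solution.
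\end{proof}

\end{document}
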